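\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\prob}[1]{P\,\vert\,\textit{#1-prec},\,p_j=1\,\vert\,\gamma}

\title{A short proof that scheduling unit-time jobs with \emph{and+or}-constraints is fixed-parameter tractable in the number of successors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ unit-time jobs on $m$ identical machines, where each job must wait either for all of its predecessors or for at least one of them, and the objective is the makespan or the sum of completion times. B\"using, Draeger and Mathwieser solved this problem in $\Oh(k_s^{k_s}\cdot 2^{k_s^2}\cdot m\cdot n^3)$ time, where $k_s$ is the number of successors, that is, of jobs that have a predecessor. We give a short, self-contained proof of their theorem with the smaller bound $\Oh(k_s^{2k_s+1}\cdot n)$. The algorithm runs List Scheduling on $\Oh(k_s^{2k_s})$ lists, and its analysis counts jobs instead of exchanging them. We also give short proofs of two related results of the same authors: fixed-parameter tractability in the number of predecessors for arbitrary monotone constraints, and $W[1]$-hardness in $k_s$ for constraints in disjunctive normal form.
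\end{abstract}

\section{Introduction}
Precedence constraints describe which work has to be finished before a job may start. Under classical $and$-constraints a job waits for all of its predecessors, whereas under $or$-constraints any one of them is enough. If both kinds of jobs occur in one instance, we speak of \emph{and+or}-constraints. Models that mix the two kinds were studied by Gillies and Liu \cite{GL} and by M\"ohring, Skutella and Stork \cite{MSS}, among others.

For unit-time jobs on identical machines, minimizing the makespan or the sum of completion times is $\mathcal{NP}$-hard under $and$-constraints (Lenstra and Rinnooy Kan \cite{LRK}) and takes polynomial time under $or$-constraints (Johannes \cite{Joh}). For the makespan under $and$-constraints, Coffman and Graham \cite{CG} gave a polynomial-time algorithm on two machines, and recent preprints do so for three machines \cite{OAI} and for every fixed number of machines (Jansen \cite{Jan}). With \emph{and+or}-constraints, two machines already make the problem $\mathcal{NP}$-hard, as shown by B\"using, Draeger and Mathwieser \cite{BDM}.

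The latter authors allow any monotone Boolean formula as a constraint, and they introduce two parameters: the number $k_p$ of predecessors and the number $k_s$ of successors. Their central algorithmic theorem states that the \emph{and+or}-constrained problem is fixed-parameter tractable (FPT) in $k_s$, with running time $\Oh(k_s^{k_s}\cdot 2^{k_s^2}\cdot m\cdot n^3)$. Their proof \cite[Section~4]{BDM}, the only one we know of, has four stages. An exchange argument confines the successors to $k_s$ consecutive time slots. A second exchange argument solves the case of $and$-constraints. A third shows that, under certain conditions, two choices of predecessors for the $or$-jobs are interchangeable. Finally, these conditions are verified for the choices made by the algorithm.

\subsection*{Our Contribution}
We prove this theorem directly, for both objectives and with running time $\Oh(k_s^{2k_s+1}\cdot n)$ (Theorem~\ref{thm:succ}). Since $k_s\le 2^{k_s}$ and $k_s\le n$, this implies the bound of \cite{BDM}. The proof needs only an elementary property of List Scheduling (Lemma~\ref{lem:list}), and it never modifies an optimal schedule.

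Two observations replace the four stages. First, it is enough to guess the order of the successors, with ties, because List Scheduling then finds suitable completion times. Second, when several $or$-jobs share an unconstrained predecessor in an optimal schedule, we do not need an interchangeable copy of that job. We take the unconstrained common predecessor that the $and$-jobs need soonest. This choice does not increase the number of jobs that are due before any successor, and these numbers are all that matters.

Parts of the approach are known. Fixing one predecessor per $or$-job and recording which $or$-jobs share it comes from \cite{BDM}. For the makespan under $and$-constraints, Nederlof, Swennenhuis and W\k{e}grzycki \cite[Section~1]{NSW} remark that one can guess the order of a vertex cover of the comparability graph and add the other jobs greedily; they go on to give a single-exponential algorithm for that case. The successors form such a vertex cover, so our first observation is a form of their remark. The proof of Lemma~\ref{lem:list} uses the standard device of looking at the last slot with an idle machine. What we add is the greedy choice of predecessors for the $or$-jobs and the count that justifies it.

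We also shorten two further proofs from \cite{BDM}, neither of which is needed for Theorem~\ref{thm:succ}. For parameter $k_p$ and the same two objectives, Lemma~\ref{lem:list} shows that $k_p!$ lists suffice (Theorem~\ref{thm:pre}). For constraints in disjunctive normal form, we obtain $W[1]$-hardness in $k_s$ with only two time slots (Theorem~\ref{thm:w1}). The two $\mathcal{NP}$-hardness proofs in \cite{BDM} are already short, and we do not revisit them.

\section{Preliminaries}
\subsection*{Problem Definition}
We use the model of \cite{BDM}. There are $m$ identical machines and a set $J$ of $n$ unit-time jobs. Each job $j$ has a \emph{precedence constraint} $\psi_j$, a formula built with $\wedge$ and $\vee$ from variables $x_i$, $i\in J$, and the constant ``true''. A set $X\subseteq J$ \emph{satisfies} $\psi_j$ if the formula holds when exactly the variables $x_i$ with $i\in X$ are true. Every superset of $X$ then satisfies $\psi_j$ too.

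A \emph{schedule} $\Sch=(C_j)_{j\in J}$ assigns each job to a \emph{slot} $C_j\in\{1,2,\ldots\}$, with at most $m$ jobs per slot. A slot with $m$ jobs is \emph{full}. Job $i$ \emph{precedes} $j$ if $C_i<C_j$, and $\Sch$ is \emph{feasible} if every $\psi_j$ is satisfied by the jobs that precede $j$. An instance is feasible if it has a feasible schedule. The problem $\prob{gen}$ asks for a feasible schedule that minimizes $\gamma$. Unless stated otherwise, $\gamma$ is the makespan $C_{\max}=\max_j C_j$ or the sum $\sum_j C_j$.

Job $i$ is a \emph{predecessor of} $j$ if $x_i$ occurs in $\psi_j$. Let $J_p$ be the set of jobs that are a predecessor of some job. A job whose constraint is the constant ``true'' is a \emph{source}, and all other jobs are \emph{successors}. We write $F$ for the set of sources and $J_s$ for the set of successors. The parameters are $k_p=|J_p|$ and $k_s=|J_s|$. We assume that they are positive, as the problem is trivial otherwise.

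In $\prob{and+or}$, each successor is either an \emph{and-job}, whose constraint is a conjunction of distinct variables, or an \emph{or-job}, whose constraint is a disjunction of distinct variables. (Constants and repeated variables can be eliminated while reading the input.) In $\prob{or/and}$, all constraints are in disjunctive normal form.

\subsection*{List Scheduling}
We use the job-by-job form of List Scheduling \cite{Gra}, also known as the serial schedule generation scheme (see Kolisch \cite{Kol}). It goes through a list of all jobs once and ignores repeated entries. A job $j$ is \emph{available for slot $t$} if $\psi_j$ is satisfied by the jobs placed so far in slots before $t$. It is then available for all later slots too. At its turn, $j$ is placed in the earliest slot that is not full and for which $j$ is available. If no such slot exists, the list is discarded. Every schedule obtained in this way is feasible.

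\begin{lemma}\label{lem:list}
Let $\Sch^*=(C^*_j)_{j\in J}$ be a schedule. Suppose that in a run of List Scheduling every job $j$ is available for slot $C^*_j$ at its turn. Then the run yields a feasible schedule $\Sch$ with $\gamma(\Sch)\le\gamma(\Sch^*)$ for $\gamma\in\{C_{\max},\sum_jC_j\}$.
\end{lemma}

\begin{proof}
By assumption, the list is not discarded. Let $N(t)$ and $N^*(t)$ count the jobs in the first $t$ slots of $\Sch$ and $\Sch^*$. Given $t$, let $s$ be the last of the slots $1,\ldots,t$ that is not full in $\Sch$, and let $s=0$ if all are full. A job with $C^*_j\le s$ could have been placed in slot $s$ at its turn, so $C_j\le s$. Hence
\[
N(t)=N(s)+m(t-s)\ \ge\ N^*(s)+m(t-s)\ \ge\ N^*(t).
\]
The claim follows, as $C_{\max}=\min\{t\mid N(t)=n\}$ and $\sum_jC_j=\sum_{t\ge0}(n-N(t))$.
\end{proof}

\section{Parameterization by the number of predecessors}
As a first use of Lemma~\ref{lem:list}, we recover the theorem of \cite[Section~3]{BDM}, whose bounds are $\Oh(k_p^{k_p}\cdot m\cdot n^2)$ without weights and $\Oh(n^{k_p+2}\cdot m)$ with weights. In this section only, we count the evaluation of a constraint as one step, as does the analysis there.

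The algorithm {\sc list-pre} tries every ordering of $J_p$, appends the other jobs in any order, and runs List Scheduling. For $\gamma=\sum_jw_jC_j$ with weights $w_j\ge0$, it instead follows \cite{BDM}: it tries every feasible placement of $J_p$ in the slots $1,\ldots,n$ and adds the other jobs by List Scheduling, heaviest first. In both cases it returns the best schedule found.

\begin{theorem}\label{thm:pre}
For a feasible instance of $\prob{gen}$, {\sc list-pre} returns an optimal schedule. Counting the evaluation of a constraint as one step, it takes $\Oh(k_p!\cdot n^2)$ steps if $\gamma\in\{C_{\max},\sum_jC_j\}$, and $\Oh(n^{k_p+2})$ steps if $\gamma=\sum_jw_jC_j$ with non-negative weights.
\end{theorem}

\begin{proof}
Each run of List Scheduling stays within $2n$ slots and takes $\Oh(n^2)$ steps, which gives the bounds. Let $\Sch^*$ be optimal. After deleting empty slots, it lies within the first $n$ slots.

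In the unweighted case, order $J_p$ by non-decreasing $C^*_j$. We show by induction that each $j\in J_p$ is placed no later than $C^*_j$. At the turn of $j$, all $i\in J_p$ with $C^*_i<C^*_j$ lie before slot $C^*_j$, so $j$ is available for this slot. Any job $i$ already in it has $C^*_j=C_i\le C^*_i\le C^*_j$ and thus shares it with $j$ in $\Sch^*$. So the slot is not full, and $C_j\le C^*_j$. Consequently, every job $j\notin J_p$ is also available for slot $C^*_j$ at its turn, and Lemma~\ref{lem:list} applies.

In the weighted case, place $J_p$ as in $\Sch^*$. We maintain that $\Sch^*$ is optimal and extends the current partial schedule. The next job $j$ is then placed in a slot $t\le C^*_j$. If $t<C^*_j$, slot $t$ of $\Sch^*$ has an idle machine or a job $i$ not yet placed, for which $w_i\le w_j$. In $\Sch^*$, move $j$ to the idle machine or swap it with $i$. The objective does not increase. Feasibility is preserved, since neither job is in $J_p$, $j$ is available for slot $t$, and $i$ is only delayed.
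\end{proof}

\section{Parameterization by the number of successors}
We turn to the main theorem. The algorithm {\sc list-succ} for \emph{and+or}-constraints tries every combination of
\begin{itemize}
\item an ordered partition of $J_s$ into non-empty \emph{batches} $B_1,\ldots,B_r$, and
\item a family of disjoint non-empty sets of $or$-jobs, called \emph{groups}.
\end{itemize}
The batches stand for successors that share a slot in an optimal schedule, and the groups for $or$-jobs that rely on the same source. The groups need not cover all $or$-jobs. Write $B_{\le i}=B_1\cup\dots\cup B_i$ and $B_{<i}=B_{\le i}\setminus B_i$. For each combination, the algorithm does the following.
\begin{enumerate}
\item Let $A_i$ be the set of sources that are a predecessor of some $and$-job in $B_{\le i}$. Order $F$ so that each of the nested sets $A_1\subseteq\dots\subseteq A_r$ is an initial segment.
\item For each group $Q$, let $y_Q$ be the first source in this order that is a predecessor of all jobs in $Q$. If there is none, discard the combination.
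\item Let $P_i=A_i\cup\{y_Q\mid Q\cap B_{\le i}\neq\emptyset\}$, so that $P_1\subseteq\dots\subseteq P_r$. Run List Scheduling on
\[
P_1,\ B_1,\ P_2,\ B_2,\ \ldots,\ P_r,\ B_r,\ F,
\]
where each set is listed in any order.
\end{enumerate}
It returns the best schedule found.

\begin{theorem}\label{thm:succ}
For a feasible instance of $\prob{and+or}$, $\gamma\in\{C_{\max},\sum_jC_j\}$, with $k_s\ge1$ successors, {\sc list-succ} returns an optimal schedule in $\Oh(k_s^{2k_s+1}\cdot n)$ time.
\end{theorem}

\begin{proof}
Let $\Sch^*$ be an optimal schedule. Let $t_1<\dots<t_r$ be its slots that contain a successor, and let $B_i$ be the set of successors in slot $t_i$. For each $or$-job, fix a predecessor that precedes it in $\Sch^*$ and call it the job's \emph{witness}. For each source that is a witness, let the $or$-jobs with this witness form a group $Q$, and denote the source by $y^*_Q$. Consider the iteration with these batches and groups. It passes Step~2, since $y^*_Q$ is a candidate for $y_Q$.

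We first count the jobs that are listed before $B_i$. Define $P^*_i$ like $P_i$, with $y^*_Q$ in place of $y_Q$. If $y_Q\notin A_i$, then $y^*_Q\notin A_i$, because $A_i$ is an initial segment and $y_Q$ is the first candidate. As the sources $y^*_Q$ are distinct, this gives $|P_i|\le|P^*_i|$. In $\Sch^*$, each job of $P^*_i$ precedes a job of $B_{\le i}$, so all of $P^*_i\cup B_{<i}$ lies before slot $t_i$. Therefore
\begin{equation}\label{eq:count}
|P_i|+|B_{<i}|\ \le\ |P^*_i|+|B_{<i}|\ \le\ m(t_i-1).
\end{equation}

Next, we show by induction on $i$ that every job of $B_i$ is available for slot $t_i$ at its turn, and that $P_i\cup B_{\le i}$ is placed within the first $t_i$ slots. When the list reaches $P_i$, all jobs placed so far belong to $P_i\cup B_{<i}$ and, by induction, lie before slot $t_i$. (For $i=1$ there are none.) By \eqref{eq:count}, as long as a job of $P_i$ is unplaced, some slot before $t_i$ is not full. Since $P_i$ consists of sources, all of it is placed before slot $t_i$.

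Now let $j\in B_i$. If $j$ is an $and$-job, each of its predecessors lies in $A_i$ or in $B_{<i}$. If $j$ is an $or$-job in a group $Q$, its predecessor $y_Q$ lies in $P_i$. If $j$ is an $or$-job in no group, its witness is a successor and lies in $B_{<i}$. In each case $j$ is available for slot $t_i$. This slot is empty when the list reaches $B_i$, and $|B_i|\le m$, so no job of $B_i$ is placed after it. This completes the induction.

Thus every successor $j$ is available for slot $C^*_j$ at its turn, and sources are available for every slot. By Lemma~\ref{lem:list}, this iteration yields an optimal schedule.

For the running time, write $k=k_s$. The batches are described by a map $J_s\to\{1,\ldots,k\}$ and the groups by a map $J_s\to\{0,\ldots,k\}$, so there are at most $k^k(k+1)^k=\Oh(k^{2k})$ iterations. Each list is built in $\Oh(kn)$ time from the $k\times n$ table of the predecessor relation. List Scheduling uses at most $n$ slots. It places all sources in $\Oh(n)$ total time by keeping a pointer to the first slot that is not full. It places each successor in $\Oh(n)$ time by scanning its predecessors and then the slots. Hence an iteration takes $\Oh(kn)$ time.
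\end{proof}

B\"using, Draeger and Mathwieser show that such a result is unlikely for disjunctive normal form, by a reduction from Independent Set in which the makespan grows with the parameter. The reduction below needs only two slots. It combines vertex jobs, as in the Clique reduction of \cite{LRK}, with the padding that \cite{BDM} use for conjunctive normal form. We start from Multicolored Clique: given a graph $G=(V,E)$ and a partition $V=V_1\cup\dots\cup V_q$, decide whether $G$ has a clique with one vertex from each class. This problem is $W[1]$-hard with parameter $q$ \cite{FHRV,Pie}.

\begin{theorem}\label{thm:w1}
$\prob{or/and}$, $\gamma\in\{C_{\max},\sum_jC_j\}$, is $W[1]$-hard with parameter $k_s$. For the makespan, this holds already for deciding whether $C_{\max}\le2$ can be achieved.
\end{theorem}

\begin{proof}
We may assume that $q\ge2$ and that any two classes are joined by an edge. Take $m=|V|+\binom q2$ machines. The sources are the vertices and a set $D$ of $m-q$ further jobs. For each pair $1\le a<b\le q$ there is one successor, with constraint
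\[
\bigvee_{uv\in E,\ u\in V_a,\ v\in V_b}\Bigl(x_u\wedge x_v\wedge\bigwedge_{d\in D}x_d\Bigr).
\]
Thus $k_s=\binom q2$ and $n=2m-q$.

If $K$ is a multicolored clique, put $D\cup K$ in slot~1 and the other $m-q$ jobs in slot~2. This schedule is feasible and has $\sum_jC_j=2n-m$. Any schedule with $\sum_jC_j\le2n-m$ has $C_{\max}\le2$, because at most $m$ jobs have $C_j=1$. Finally, in a feasible schedule with $C_{\max}\le2$, the jobs in slot~1 satisfy all constraints. So this slot contains $D$ and at most $q$ vertices, and these vertices span an edge between any two classes. Hence there is exactly one from each class, and they form a clique.
\end{proof}

\section{Summary and Outlook}
Under \emph{and+or}-constraints, one of $\Oh(k_s^{2k_s})$ explicit lists leads List Scheduling to the minimum makespan, and one leads it to the minimum sum of completion times. The reason is inequality \eqref{eq:count}: the jobs listed before a batch fit into the slots that precede this batch in an optimal schedule.

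The count treats all sources alike, so it does not cover the weighted sum of completion times with parameter $k_s$. We have also not tried to optimize the dependence on $k_s$. For the makespan under $and$-constraints alone, the algorithm of \cite{NSW} runs in $2^{\Oh(k_s)}\cdot n^{\Oh(1)}$ time, and a similar bound in the presence of $or$-jobs would be a natural next step.

\end{document}
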